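# Noise Limits for Data-driven Stabilization: Instability, Signal-to-Noise Ratio and Experiment Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate state measurements must be for a stabilizing feedback gain to be certified from data. The plant is an unknown controllable discrete-time linear system of order $n$ with independent inputs, and experiments start from rest. In each batch of experiments and each state direction, the measurement noise has at most $\varepsilon^2$ times the energy of the measured signal, with $\varepsilon$ known. The answer is governed by one number $\mu\ge1$, which for a single input is the product of the moduli of the unstable eigenvalues. If $\varepsilon\le 1/(2\mu)$, finitely many experiments from a fixed list certify a gain. If $\varepsilon\ge 2/\mu$, no method can guarantee a certified gain from one batch, nor from any number of batches for single-input and almost all multi-input plants. We also give an explicit procedure that finds a suitable experiment and returns a weighted least-squares gain whenever $\varepsilon\le c/(n^5\mu)$, where $c>0$ is an absolute constant.

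## I. Introduction

Every controller computed from measurements inherits their errors. Before running an experiment, one would therefore like to know whether the sensors are good enough. When a design fails, one would like to know whether a better algorithm or experiment could have succeeded. Both questions concern a limit set by the plant itself.

De Persis and Tesi [1], building on [2], showed how to compute stabilizing gains from data-dependent linear matrix inequalities (LMIs). For noisy state measurements they obtained sufficient conditions of signal-to-noise ratio (SNR) type, and observed in simulations that these are conservative. Their analysis leaves open which SNR is actually needed, and which property of the plant determines it.

*Literature review*

Much of the later work decides whether a *given* data set suffices [3]. Exact LMI tests for a common quadratic Lyapunov function are known for process disturbances [4], and for measurement errors when the errors in successive transitions are treated as unrelated [5]. Online input design for tests of this kind is studied in [6]. Peregudin and Dinh optimize over experiments. They obtain exact noise limits for scalar plants with process disturbances [7] and study the duration of competitive experiments [8]. Statistical lower bounds are known for particular families of plants [9], [10].

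When the model is known, the product of the unstable eigenvalues governs gain margins [11], quantization [12], [13], and control over noisy or lossy channels [14], [15]. Our impossibility argument builds on the gain-margin limitation. Those results do not say whether a gain can be *learned* at a comparable noise level.

*The critical signal-to-noise ratio and paper contribution*

We consider controllable linear plants, experiments from rest, and state measurements that satisfy one of the SNR conditions of [1] with noise-to-signal ratio $\varepsilon$. There are no process disturbances. In terms of the number $\mu$ defined in Section II, we prove the following.

- For $\varepsilon\ge2/\mu$, no method can guarantee a certified gain from one batch, or a common quadratic Lyapunov function from any number of batches. For single-input and almost all multi-input plants, no number of batches guarantees a certified gain at all (Theorem 1).
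- For $\varepsilon\le1/(2\mu)$, a procedure that does not depend on the plant reaches a certified gain after finitely many runs (Theorem 2).
- For $\varepsilon\le c/(n^5\mu)$, an explicit iteration finds one batch that certifies a closed-form gain, with a common Lyapunov function (Theorems 3 and 4).

For single-input and almost all multi-input plants, the critical SNR is thus within about 6 dB of $20\log_{10}\mu$, whatever the order and conditioning of the plant. To our knowledge, matching bounds of this kind were not available for measurement noise.

### A. Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $|x|_Q^2=x^\top Qx$, and $L^\dagger$ for a right inverse. The spectral radius of $A$ is $\rho(A)$, and $M(A)=\prod_i\max\{1,|\lambda_i(A)|\}$. We set
$$\varphi(t):=\frac{2t}{1+t^2}<\frac2t .$$

## II. Noisy data and the instability per input

Throughout, the plant is
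$$x(k+1)=Ax(k)+Bu(k),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
with $(A,B)$ controllable and $\operatorname{rank}B=m$. The dimensions are known and the matrices are not.

### A. Experiments and certificates

A *run* applies a finite input sequence $u(0),\dots,u(T-1)$ from $x(0)=0$ and records $z(k)=x(k)+w(k)$ for $k=1,\dots,T$. A *batch* is a finite family of runs. Its samples form the columns of matrices $X$, $W$ and $Z=X+W$. A batch may be chosen using the results of earlier ones.

**Assumption 1.** For a known $\varepsilon\in(0,1)$, every batch satisfies
$$WW^\top\preceq\varepsilon^2ZZ^\top. \tag{2}$$

This is the second inequality of [1, Assumption 3]. We do not impose the first. Condition (2) does not depend on the state coordinates and involves no statistics. If $X$ has full row rank, noise with a fixed bound satisfies (2) once the inputs are scaled up enough.

A pair $(A',B')$ is *consistent* with the data if, on every batch, its response $X'$ to the same inputs satisfies
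$$(Z-X')(Z-X')^\top\preceq\varepsilon^2ZZ^\top.$$
The data *certify* $K$ if $A'+B'K$ is Schur for every consistent pair. They certify it *quadratically* if one quadratic Lyapunov function serves for all these pairs. These are the informativity notions of [3], [4]. Any consistent pair could have produced the data, so a method that never returns a wrong gain can return only certified ones.

### B. The instability per input

Call $L\in\mathbb R^{d\times n}$ a *quotient* if it has rank $d\ge1$ and $LA=A_LL$ for some $A_L$. Then $Lx$ evolves according to the pair $(A_L,LB)$, and $LB\ne0$ by controllability.

**Definition 1.** The *instability per input* of (1) is
$$\mu:=\max\Big\{1,\ \max_{L}\,|\det A_L|^{1/\operatorname{rank}(LB)}\Big\},$$
where $L$ ranges over all quotients.

The inner expression takes finitely many values. Considering the quotient of a dominant eigenvalue or conjugate pair, and that of all unstable eigenvalues, gives
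$$\mu_0:=\max\{\rho(A),M(A)^{1/m}\}\le\mu\le M(A). \tag{3}$$
We have $\mu=\mu_0$ whenever $\operatorname{rank}(LB)=\min\{d,m\}$ for all quotients. This holds if $m=1$ or $m=n$. It also holds for almost every $(A,B)$, since a matrix with distinct eigenvalues has finitely many invariant subspaces.

**Lemma 1.** If $0<q<\mu^{-2}$, there is $Q\succ0$ such that, with $R=B^\top QB$, $K=-R^{-1}B^\top QA$ and $F=A+BK$,
$$F^\top QF+qK^\top RK\prec Q. \tag{4}$$

*Proof.* See the Appendix. ∎

Inequality (4) is the modified Riccati inequality of networked control, and the cases $m=1$ and $m=n$ are classical [12], [15]. We use the lemma only as a tool.

## III. Limits on the noise level

The noise $W=0$ satisfies Assumption 1. A method with a guarantee must therefore succeed when the data happen to be exact, although it cannot know that they are.

**Theorem 1.** Let $\rho(A)>1$, and suppose that $Z=X$ in every batch.

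1. If a single batch certifies a gain, then $\varepsilon<\varphi(\mu)$.
2. If a collection of batches certifies a gain quadratically, then $\varepsilon<1/\mu$.
3. If a collection of batches certifies a gain, then $\varepsilon<\varphi(\mu_0)$. The same holds if some linear controller $u(k)=\sum_{l\le k}K_{k,l}\,x(l)$ drives each initial state to zero uniformly over the consistent pairs.

*Proof.* We use Chebyshev's extremal inequality [16] in the following form. If $p$ is a real polynomial of degree at most $\ell$ and $t>1$, then
$$|p(-1)|\le t^{\ell}\max_{|\delta|\le\varphi(t)}|p(\delta)|. \tag{5}$$
The constant arises because $y=1/\varphi(t)$ satisfies $y+\sqrt{y^2-1}=t$. In parts 1 and 2, let $L$ attain $\mu$ and set $r=\operatorname{rank}(LB)$.

*Part 1.* Let $K$ be certified, suppose $\varepsilon\ge\varphi(\mu)$, and put $\Theta=\varepsilon^2XX^\top$. Then
$$K\Theta K^\top\succeq\varphi(\mu)^2KXX^\top K^\top. \tag{6}$$
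Let $\mathcal E$ be the range of $(LBK)^\top$. It has dimension at most $r$ and lies in the range of $K^\top$. Since $\Theta\succeq0$, it has a complement orthogonal to it for the form $\Theta$. Let $\Pi^\top$ project onto $\mathcal E$ along this complement. Then $LBK\Pi=LBK$, and (6) gives
$$\varphi(\mu)^2\,\Pi XX^\top\Pi^\top\preceq\Pi\Theta\Pi^\top\preceq\Theta .$$

For $|\delta|\le\varphi(\mu)<1$, the matrix $S=I+\delta\Pi$ is invertible. The pair $(SAS^{-1},SB)$ has response $SX$, so it is consistent. Its closed-loop matrix is similar to
$$F(\delta)=A+BK+\delta BK\Pi .$$
These matrices form a compact family of Schur matrices. Hence $F(\delta)^k\to0$ uniformly on $|\delta|\le\varphi(\mu)$.

Set $p_k(\delta)=\det(LF(\delta)^kL^\dagger)$. As $\operatorname{rank}\Pi\le r$, every minor of $F(\delta)$ has degree at most $r$. By the Cauchy–Binet formula, $\deg p_k\le rk$. Moreover $LF(-1)=A_LL$, so $|p_k(-1)|=\mu^{rk}$. By (5), the maximum of $|p_k|$ on $|\delta|\le\varphi(\mu)$ is at least one for every $k$. This contradicts uniform convergence.

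*Part 2.* The pair $(A,(1+\delta)B)$ has response $(1+\delta)X$, so it is consistent with all batches for $|\delta|\le\varepsilon$. Thus there is $H\succ0$ with $F_\pm HF_\pm^\top\prec H$, where $F_\pm=A+(1\pm\varepsilon)BK$.

Multiply $L$ on the left by an invertible matrix so that $LHL^\top=I$. Put $E_\pm=LF_\pm H^{1/2}$ and $E=LAH^{1/2}$. Then
$$\|E_\pm\|<1,\qquad EE^\top=A_LA_L^\top,\qquad 2\varepsilon E=(1+\varepsilon)E_--(1-\varepsilon)E_+ .$$
All singular values of $A_L$ are therefore below $1/\varepsilon$. On the subspace $\{\eta:\eta^\top LB=0\}$, of codimension $r$, we have $\eta^\top E=\eta^\top E_+$. So at most $r$ singular values exceed one, and $\mu^r=|\det A_L|<\varepsilon^{-r}$.

*Part 3.* One of the two quotients used in (3) satisfies $|\det A_L|\ge\mu_0^\ell$, with $\ell=\min\{d,m\}$. Let $\Phi_k(\delta)$ map $x(0)$ to $x(k)$ when the controller acts on $(A,(1+\delta)B)$. Set $p_k(\delta)=\det(L\Phi_k(\delta)L^\dagger)$.

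The entries of $\Phi_k$ have degree at most $k$, so $\deg p_k\le dk$. To see that also $\deg p_k\le mk$, stack $x(0),\dots,x(k)$ in a vector $\mathbf x$. The loop equations read $\Gamma(\delta)\mathbf x=E_0x(0)$ and $x(k)=E_k^\top\mathbf x$, where $E_0,E_k$ are block columns of the identity. The matrix $\Gamma$ is unit lower triangular and affine in $\delta$, and its coefficient of $\delta$ has rank at most $mk$. The bound follows from
$$p_k(\delta)=\pm\det\begin{bmatrix}\Gamma(\delta)&E_0L^\dagger\\ LE_k^\top&0\end{bmatrix}.$$

Since $\Phi_k(-1)=A^k$, we have $|p_k(-1)|\ge\mu_0^{\ell k}$. By (5), $\Phi_k$ does not tend to zero uniformly on $|\delta|\le\varphi(\mu_0)$. It does so on $|\delta|\le\varepsilon$, by hypothesis or, for a static gain, by compactness. Hence $\varepsilon<\varphi(\mu_0)$. ∎

For $m=1$, the bounds in parts 2 and 3 are the sector bound of [12], [13] and the gain margin of [11]. They enter here because the experiments cannot expose a sensor calibration error of relative size $\varepsilon$.

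**Remark 1** *(Arbitrary energy bounds).* The proof of part 1 uses only (6). It therefore applies to any noise bound $WW^\top\preceq\Theta$. If exact data certify $K$ under such a bound, some combination $\eta^\top$ of the rows of $K$ satisfies
$$\eta^\top XX^\top\eta>\tfrac14\mu^2\,\eta^\top\Theta\eta .$$

## IV. Reaching the limit within a constant factor

Theorem 1 exploits only calibration errors. General noise could be far more harmful, since it can distort the apparent dynamics. We now show that, when $\mu=\mu_0$, it costs at most a factor of four.

Fix a list of all finite rational input sequences that are persistently exciting of order $n+1$, meaning that their Hankel matrix with $n+1$ block rows has full row rank. By [2, Corollary 2], each produces a matrix $X$ of full row rank. Apply them in order, each as a separate batch, and stop when the data certify some gain. The stopping test is a first-order statement over the reals, so it can be decided, and a gain found, by quantifier elimination.

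**Theorem 2.** Let Assumption 1 hold with $\varepsilon\le1/(2\mu)$. Then the procedure stops, after a number of runs bounded independently of the noise.

*Proof.* We first eliminate the noise by comparing two plants through their common measurement, as in worst-case identification [17].

*Step 1: a relation that does not involve the noise.* Let $(A',B')$ be consistent. For any $\eta$, let $a,a',b$ be the row vectors $\eta^\top X,\eta^\top X',\eta^\top Z$. Adding $|a-b|^2\le\varepsilon^2|b|^2$ and $|a'-b|^2\le\varepsilon^2|b|^2$ gives
$$|a|^2+|a'|^2\le2\langle a+a',b\rangle-2(1-\varepsilon^2)|b|^2\le\frac{|a+a'|^2}{2(1-\varepsilon^2)}.$$
With $\beta=1-2\varepsilon^2>0$, this says $\beta(|a|^2+|a'|^2)\le2\langle a,a'\rangle$. Hence $|\beta a'-a|^2\le(1-\beta^2)|a|^2$, that is,
$$(\beta X'-X)(\beta X'-X)^\top\preceq\gamma^2XX^\top,\qquad \gamma^2:=4\varepsilon^2(1-\varepsilon^2)<\mu^{-2}. \tag{7}$$
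Let $\mathcal S_j$ be the set of pairs satisfying (7) for the first $j$ inputs. These sets are closed, decreasing and independent of the noise. After $j$ runs, $\mathcal S_j$ contains every consistent pair.

*Step 2: $\mathcal S_j$ is compact for large $j$.* Relation (7) bounds $X'$ on each run. The list contains $m$ inputs whose first values span $\mathbb R^m$. Since $x'(1)=B'u(0)$, these bound $B'$.

Take a listed input of length $T$. As $X$ has full row rank and $\gamma<1$, (7) bounds the smallest singular value of $X'=[x'(1)\ \cdots\ x'(T)]$ away from zero. The same input extended by $u(T)=0$ is also listed. It bounds the right side of
$$A'X'=[x'(2)\ \cdots\ x'(T+1)]-B'[u(1)\ \cdots\ u(T)],$$
and hence bounds $A'$.

*Step 3: one gain stabilizes all of $\bigcap_j\mathcal S_j$.* Apply Lemma 1 with $q=\gamma^2$. Because $B^\top QF=0$, there is $\nu>0$ such that every trajectory of (1) satisfies, with $e=u-Kx$,
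$$|x(k+1)|_Q^2-|x(k)|_Q^2\le-\nu|x(k)|^2-\gamma^2|Kx(k)|_R^2+|e(k)|_R^2. \tag{8}$$

Let $(A',B')$ lie in the intersection. For each sufficiently large length, the listed inputs of that length are dense. So (7) holds for all sufficiently long inputs. By Step 2, $(A',\beta B')$ has a response of full row rank and is therefore controllable.

Given $\xi\in\mathbb R^n$, steer the state $\tilde x$ of $(A',\beta B')$ from rest to $\xi$ at a time $k_0$, and apply $u=K\tilde x$ afterwards. Let $x$ be the response of (1) to this same input. For $k\ge k_0$ we have $e=K(\tilde x-x)$. Thus (7) gives, for all large $k_1$,
$$\sum_{k=0}^{k_1}|e(k)|_R^2\le C+\gamma^2\sum_{k=0}^{k_1}|Kx(k)|_R^2,\qquad C:=\sum_{k<k_0}|e(k)|_R^2 .$$
Summing (8) yields $\nu\sum_k|x(k)|^2\le C$. By (7), $\tilde x$ is square summable too. As $\xi$ was arbitrary, $A'+B'(\beta K)$ is Schur.

Finally, the pairs stabilized by $\beta K$ form an open set containing $\bigcap_j\mathcal S_j$. By compactness this set contains some $\mathcal S_j$, and the procedure stops by run $j$. ∎

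Let $\varepsilon_*(A,B)$ be the supremum of the levels $\varepsilon$ at which some procedure reaches a certified gain for every noise satisfying Assumption 1. Theorems 1 and 2 give the following.

**Corollary 1.** For every plant (1), $\ 1/(2\mu)\le\varepsilon_*\le\varphi(\mu_0)$. In particular, if $m=1$, if $m=n$, and for almost every $(A,B)$,
$$\frac1{2\mu}\le\varepsilon_*<\frac2\mu,\qquad \mu=\max\{\rho(A),M(A)^{1/m}\}.$$

*Illustrative example.* The batch reactor in [1] has unstable eigenvalues near $1.22$ and $1.01$, so $\mu<1.25$. Theorem 2 tolerates $\varepsilon=0.4$. In contrast, take twenty distinct eigenvalues of modulus two and a generic $B$. The critical SNR is about $120\pm6$ dB with one input and $30\pm6$ dB with four. ∎

## V. An explicit design

The procedure of Theorem 2 is an exhaustive search. At the price of a polynomial factor in the noise level, we now replace it by elementary linear algebra.

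### A. A formula for the gain

Consider a batch with several *main runs* of length $T\ge4$. For each input sample $u(k)$ of each main run, the batch also contains a one-step *probe* with input $\tau u(k)$, where
$$\tau:=48\,\varepsilon\sqrt T .$$
Split $Z=[Z_a\ \ Z_b]$. The block $Z_a$ holds the samples at times $1,\dots,T-1$ of the main runs. The block $Z_b$ holds their terminal samples and the probe samples. Split $X$ in the same way.

Let $U_0,Z_0,Z_1$ have the columns $u(k),z(k),z(k+1)$, for $0\le k<T$ and all main runs, with $z(0):=0$. Let $D$ be diagonal, with entry $T+k$ for each column of time $k$.

**Theorem 3.** Let $\varepsilon\le1/(100T)$. If
$$P:=Z_aZ_a^\top\succ0,\qquad 4T\,Z_bZ_b^\top\preceq P, \tag{9}$$
then this batch alone quadratically certifies
$$K=U_0DZ_0^\top(Z_0DZ_0^\top)^{-1}. \tag{10}$$

*Proof.* Change state coordinates so that $P=I$. Put $H=Z_0DZ_0^\top$, so that $TI\preceq H\preceq2TI$. Let $Z_T$ hold the terminal samples. Shifting the time index and using (9) gives
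$$Z_1DZ_1^\top=H-I+(2T-1)Z_TZ_T^\top\preceq\Big(1-\frac1{4T}\Big)H .$$
Hence $\|H^{-1/2}Z_1D^{1/2}\|\le1-1/(8T)$.

Let $(A',B')$ be consistent and set $W'=Z-X'$. Define $X_i'$ and $W_i'$ in the same way as $Z_i$, for $i=0,1$. With $\zeta=1/(2\sqrt T)\le1/4$, we have
$$\|Z_b\|\le\zeta,\qquad \|Z\|^2\le\tfrac{17}{16},\qquad \|W'\|\le\sqrt2\,\varepsilon\le\zeta .$$
So the smallest singular value of $X_0'$ is at least $3/4$, and $\|X_1'\|\le3/2$. The probes give $\tau\|B'U_0\|\le2\zeta$. From $A'X_0'=X_1'-B'U_0$ we obtain
$$\|A'\|\le2+\frac{3\zeta}{\tau}=2+\frac1{32\,\varepsilon T}.$$

The closed-loop parametrization of [1] reads
$$A'+B'K=(Z_1+A'W_0'-W_1')\,DZ_0^\top H^{-1}.$$
Since $\|D^{1/2}Z_0^\top H^{-1/2}\|=1$ and $\|H^{-1/2}\|\,\|D^{1/2}\|\le\sqrt2$,
$$\|H^{-1/2}(A'+B'K)H^{1/2}\|\le1-\frac1{8T}+2\varepsilon(1+\|A'\|)\le1-\frac1{16T}+6\varepsilon<1 .$$
Thus $x^\top H^{-1}x$ is a common Lyapunov function. ∎

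Condition (9) asks for runs that excite all states and return almost to rest with moderate inputs. Such runs must be adapted to the plant.

**Remark 2** *(A batch fixed in advance).* Fix any batch with a nonzero input, and apply it to $x(k+1)=ax(k)+u(k)$ with $a$ large, so that $\mu=a$. The exact samples are polynomials in $a$, of maximal degree $\ell$, say. Replacing $(a,1)$ by $(a+3,\,(a/(a+3))^\ell)$ changes them by $O(a^{\ell-2})$. Both plants are therefore consistent once $\varepsilon\ge C/a^2$, where $C$ depends only on the batch. The first needs $K>-a-1$ and the second needs $K<-a-2$. A fixed batch thus tolerates only $\varepsilon=O(\mu^{-2})$ on this family.

### B. Finding the experiment

Set
$$T=\lceil20n^2\ln(2n)\rceil,\qquad N=mT,\qquad \kappa=10^4nNT .$$
Identify an input of length $T$ with a vector in $\mathbb R^N$. For $Y\succ0$, let $\mathcal J(Y)$ be the linear map sending this vector to the stack of
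$$Y^{1/2}x(k)\ \ (1\le k<T),\qquad \sqrt\kappa\,Y^{1/2}x(T),\qquad \sqrt\kappa\,Y^{1/2}\tau Bu(k)\ \ (0\le k<T).$$
This map is injective because $\operatorname{rank}B=m$.

Start from $V=I_N$ and $Y=I_n$. In each round, run the batch whose main inputs are the columns of $V$. Let $\hat J$ be the matrix $J=\mathcal J(Y)V$ with measured samples in place of true ones, and put $s=\|\hat J\|_F/\sqrt N$. Then apply the first rule that fits.

1. If $|\hat Jg|\le s/4$ for a unit vector $g$, replace $V$ by $V(I+gg^\top)$.
2. If $|v^\top Y^{1/2}Z_a|\le s/(50\sqrt n)$ for a unit vector $v$, replace $Y$ by $Y^{1/2}(I+3vv^\top)Y^{1/2}$.
3. Otherwise stop and return (10).

Each test is a singular value computation. The procedure uses only $n$, $m$, $\varepsilon$ and the data.

**Theorem 4.** Let Assumption 1 hold with
$$\varepsilon\le\frac1{200\sqrt{\kappa N}\,\mu}=\frac1{2\cdot10^4\,m\sqrt n\,T^{3/2}\mu}. \tag{11}$$
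Then the procedure stops within $1+4nN\log_2\chi$ rounds, where $\chi$ is a condition number of the plant, defined below. The last batch alone certifies the returned gain quadratically.

Since $m\le n$, condition (11) holds if $\varepsilon\le c/(n^5\mu)$ for an absolute constant $c>0$. Also, (11) implies $10\mu^2\kappa\tau^2\le1$. The proof compares the iterates with an experiment that one could design if the plant were known.

**Lemma 2.** Suppose $10\mu^2\kappa\tau^2\le1$. There is $V_*\in\mathbb R^{N\times m}$, depending only on $(A,B)$, whose columns, used as main inputs, give
$$P_*:=X_aX_a^\top\succ0,\qquad \kappa X_bX_b^\top\preceq2P_* .$$

*Proof.* See the Appendix. ∎

We let $\chi$ be the largest of the condition numbers of $P_*$ and of $\mathcal J(I)^\top\mathcal J(I)$ for $0\le\kappa\tau^2\le1$. It is finite and depends only on $(A,B)$.

*Proof of Theorem 4.* We use two determinant potentials, an idea borrowed from rescaling methods in optimization [18], [19]:
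$$\Psi=\frac{\det(J^\top J)}{(\|J\|_F^2/N)^N},\qquad \Omega=\frac{\det(YP_*)}{(\operatorname{tr}(YP_*)/n)^n}.$$
Both are at most one. Initially $\Psi\ge\chi^{-N}$ and $\Omega\ge\chi^{-n}$. By (2) and (11),
$$\|Y^{1/2}W\|_F\le\varepsilon\sqrt N\,s\le\frac{s}{50\sqrt n},\qquad \|\hat J-J\|_F\le\varepsilon\sqrt{\kappa N}\,s\le\frac s{12}. \tag{12}$$

*Rule 1.* By (12), $|Jg|\le s/3$ and $\|J\|_F\ge\frac{11}{12}\sqrt N s$. The update multiplies $\det(J^\top J)$ by four and increases $\|J\|_F^2$ by $3|Jg|^2\le\|J\|_F^2/(2N)$. So $\Psi$ grows by a factor of at least $4e^{-1/2}>2$, while $\Omega$ is unchanged.

*Rule 2.* Rule 1 did not apply, so by (12) the smallest singular value of $J$ is at least $s/6$. Write $V_*=VG$. Lemma 2 gives
$$\|JG\|_F^2=\|\mathcal J(Y)V_*\|_F^2\le3\operatorname{tr}(YP_*),$$
and hence $\|G\|^2\le108\operatorname{tr}(YP_*)/s^2$.

Let $\eta=Y^{1/2}v$. By (12), the current batch satisfies $|\eta^\top X_a|\le s/(25\sqrt n)$. At each time, the states generated by $V_*$ are those generated by $V$, multiplied on the right by $G$. Therefore
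$$3\eta^\top P_*\eta\le3\|G\|^2|\eta^\top X_a|^2\le\frac{0.52}{n}\operatorname{tr}(YP_*).$$
The update multiplies $\det Y$ by four and increases $\operatorname{tr}(YP_*)$ by $3\eta^\top P_*\eta$. So $\Omega$ grows by a factor of at least $4e^{-0.52}>2$. The new weight lies between $Y$ and $4Y$, so $\Psi$ falls by a factor of at most $4^N$.

*Counting.* If the two rules are used $n_1$ and $n_2$ times, then
$$n_2\le n\log_2\chi,\qquad n_1\le N\log_2\chi+2Nn_2 .$$
Thus $n_1+n_2\le4nN\log_2\chi$.

*Rule 3.* At termination,
$$Y^{1/2}Z_aZ_a^\top Y^{1/2}\succ\frac{s^2}{2500\,n}I,\qquad \kappa\,Y^{1/2}Z_bZ_b^\top Y^{1/2}\preceq Ns^2I .$$
By the choice of $\kappa$, these imply (9). Since (11) gives $\varepsilon\le1/(100T)$, Theorem 3 applies. ∎

Theorem 4 and part 1 of Theorem 1 determine the noise level that a single batch can tolerate, up to a factor $O(n^5)$, for every plant (1).

### C. Stabilization of nonlinear systems

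The same procedure supplies experiments for the nonlinear problem of [1, Section V-B], with measurement noise also allowed.

**Corollary 2.** Consider $x(k+1)=f(x(k),u(k))$, with $f$ continuously differentiable near the origin and $f(0,0)=0$. Suppose its linearization $(A,B)$ is controllable, $\operatorname{rank}B=m$, and $\varepsilon$ satisfies (11). Let the measurement noise satisfy (2) with $\varepsilon/2$ in place of $\varepsilon$. Then, for all sufficiently small $t>0$, the procedure started from $V=tI$ returns a gain that makes the origin locally exponentially stable.

*Proof.* The bound $\bar k$ on the number of rounds is unaffected by scaling $V$. During the first $\bar k$ rounds, the singular values of $V/t$ lie in $[1,2^{\bar k}]$. Hence the response $X_{\rm lin}$ of the linearization has smallest singular value at least $c_1t$, with $c_1>0$ independent of $t$ and of the noise. Also $\|X-X_{\rm lin}\|=o(t)$, uniformly over these rounds. For every unit vector $\eta$,
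$$|\eta^\top(Z-X_{\rm lin})|\le\tfrac\varepsilon2|\eta^\top Z|+o(t),\qquad (1+\tfrac\varepsilon2)|\eta^\top Z|\ge c_1t-o(t).$$
For small $t$, the data therefore satisfy Assumption 1 as data of the linearization. By Theorem 4 the procedure stops with $A+BK$ Schur, and Lyapunov's indirect method gives the claim. ∎

## VI. Discussion and conclusions

Under Assumption 1, the SNR needed to certify a stabilizing gain is set by the instability that each input has to handle. For single-input and almost all multi-input plants, this holds within a factor of four in amplitude. In that case the order and the conditioning of the plant may affect the number of experiments, but they cannot move the critical level outside this range.

Several questions remain open. We have not determined the exact constant in Corollary 1, or closed the gap between its bounds when $\mu>\mu_0$. Theorem 2 gives no explicit bound on the number of runs, and the power of $n$ in Theorem 4 is not optimized. The positive results rely on resets, on the absence of process disturbances, and on an SNR that holds in every state direction. Sensors of fixed resolution may need a large range to meet the last requirement.

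## Appendix

### A. Proof of Lemma 1

For $Q\succ0$, let $\mathcal R(Q)$ be the left side of (4). It is continuous in $Q$ and equals $qA^\top QA+(1-q)F^\top QF$. Completing the square shows that, for every $K'$,
$$qA^\top QA\preceq\mathcal R(Q)\preceq qA^\top QA+(1-q)(A+BK')^\top Q(A+BK'). \tag{13}$$
Taking $K'=0$ gives $\operatorname{tr}\mathcal R(Q)\le\|A\|^2\operatorname{tr}Q$.

For $0<t\le1$, the map $Q\mapsto(\mathcal R(Q)+tI)/\operatorname{tr}(\mathcal R(Q)+tI)$ therefore preserves the nonempty compact convex set
$$\{Q:\ \operatorname{tr}Q=1,\ Q\succeq tI/(\|A\|^2+n)\}.$$
By Brouwer's theorem, $\mathcal R(Q_t)+tI=\lambda_tQ_t$ for some $Q_t$ in this set, with $\lambda_t\le\|A\|^2+n$. If some $\lambda_t\le1$, then (4) holds.

Otherwise, along a sequence $t\to0$ we have $Q_t\to Q\succeq0$, with $\operatorname{tr}Q=1$, and $\lambda_t\to\lambda\ge1$. Then (13) holds with $\lambda Q$ in place of $\mathcal R(Q)$. Write $Q=L^\top L$, with $L$ of full row rank. The left inequality shows that $\ker L$ is $A$-invariant, so $L$ is a quotient.

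Let $\Pi$ be the orthogonal projector onto the range of $LB$, of rank $r\ge1$. Choose $K'$ with $LBK'=-\Pi A_LL$. The right inequality gives
$$I\preceq A_L^\top\big(I-(1-q)\Pi\big)A_L .$$
Taking determinants, $1\le q^r(\det A_L)^2\le(q\mu^2)^r<1$, a contradiction. ∎

### B. Proof of Lemma 2

Let $\theta=e^{-1/n}$ and $q=1/(9\mu^2)$. By Definition 1, the instability per input of $(A/\theta,B/\theta)$ is at most $\theta^{-n}\mu=e\mu<3\mu$. Lemma 1, applied to this pair, gives $Q\succ0$ and $K$ with
$$F^\top QF+qK^\top B^\top QBK\prec\theta^2Q,\qquad F=A+BK .$$
In particular $\rho(F)<\theta$.

The map $\mathcal L(P)=FPF^\top+qBKPK^\top B^\top$ satisfies $\operatorname{tr}(Q\mathcal L(P))\le\theta^2\operatorname{tr}(QP)$ for $P\succeq0$. So $P_\infty=\sum_{k\ge0}\mathcal L^k(BB^\top)$ converges. With $S=I+qKP_\infty K^\top$, it solves $P_\infty=FP_\infty F^\top+BSB^\top$.

Define $m$ runs jointly by $u(0)=S^{1/2}$ and $u(k)=Kx(k)$ for $1\le k<T$. Their inputs form $V_*$, and their states are the $n\times m$ matrices $x(k)=F^{k-1}BS^{1/2}$. Since $T>n$, controllability gives $P_*\succ0$. Moreover $BSB^\top\preceq P_*\preceq P_\infty$.

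*The probes.* We have
$$U_0U_0^\top=S+KP_*K^\top\preceq(1+1/q)S\preceq10\mu^2S .$$
Hence $\kappa\tau^2BU_0U_0^\top B^\top\preceq P_*$.

*The terminal states.* Let $\sum_{i<n}c_i\lambda^i$ be the remainder of $\lambda^{T-1}$ modulo the characteristic polynomial of $F$. By the Cayley–Hamilton theorem, $x(T)=\sum_{i<n}c_i\,x(i+1)$. Thus
$$x(T)x(T)^\top\preceq\Big(\sum_i|c_i|\Big)^2P_* .$$
Write the remainder in Newton form at the eigenvalues of $F$. Its $i$th divided difference is a sum of $\binom{T-1}{i}$ monomials of degree $T-1-i$ in these eigenvalues. The coefficients of the $i$th Newton polynomial have absolute sum at most $2^i$. Therefore
$$\sum_i|c_i|\le\theta^{T-n}\sum_{i<n}(2T)^i\le e^{-T/n}(2T)^n .$$

Since $T\le21n^3$, we have $2T\le(2n)^6$ and $\sqrt\kappa\le100nT\le(2n)^{12}$. It follows that
$$\sqrt\kappa\,(2T)^n\le(2n)^{18n}\le e^{T/n}.$$
Thus $\kappa\,x(T)x(T)^\top\preceq P_*$. Adding the bound for the probes proves the lemma. ∎
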